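\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide}
\usepackage{amsfonts,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Ks}{K^\star}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\Kmax}{K_{\max}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bts}{\mathbf{t}^\star}
\newcommand{\bth}{\widehat{\mathbf{t}}}
\newcommand{\G}{G_{01}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}

\title[When the number of diagonal blocks needs no penalty]
{A necessary and sufficient condition for estimating the number of diagonal blocks without penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

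\begin{document}

\begin{abstract}
Chromatin contact maps are often summarized by a sequence of homogeneous blocks on the diagonal of an $n\times n$ matrix. \citet{BDLML} proved that unpenalized least squares estimates the number of blocks consistently if the noise is sub-Gaussian, the number of fitted blocks is bounded, and every fitted block is much longer than $\sqrt n$. We determine exactly when this estimator is consistent. For i.i.d.\ errors with an arbitrary law, which may depend on $n$, and any minimal block length of order $o(n)$, consistency is equivalent to the vanishing of one truncated moment. In particular, a finite mean is enough to recover all the boundaries exactly, with no minimal length and no bound on the number of blocks. We also treat dependent errors: consistency holds for every stationary square-integrable noise field if and only if the minimal length tends to infinity.
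\end{abstract}

\maketitle

\section{Introduction}

When a one-dimensional signal is segmented by least squares, adding a change-point never worsens the fit. The number of segments must therefore be chosen by a separate device, usually a penalty. This choice is well understood, see \citet{YaoAu}, \citet{LM} and \citet{VFLR}. It depends on the noise, and heavy tails or dependence call for a different calibration, see \citet{LM} and \citet{ChoKirch}.

A two-dimensional version of the problem arises in the analysis of Hi-C experiments \citep{Dixon}. Here the entry $Y_{i,j}$ of a symmetric matrix measures the contact between two of $n$ ordered loci, and self-interacting regions appear as diagonal blocks on a constant background. \citet{HiCseg} fit such blocks by dynamic programming. Cutting a block now moves a whole rectangle of entries to the background, so the fit can get worse.

\citet{BDLML} used this fact to prove that the unpenalized estimator $\Kh$ of the number of blocks is consistent, and that the boundaries are located up to an error $o(n)$. They assume i.i.d.\ sub-Gaussian errors, a fixed bound on the number of fitted blocks, and a minimal block length $m\gg\sqrt n(\log n)^{1/4}$. The last condition excludes the value $m=2$ used in their simulations. They leave the case of dependent errors open.

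Other guarantees for Hi-C matrices concern different procedures. \citet{BCL} study an $\ell_1$-penalized estimator of a checkerboard structure under sub-Gaussian noise, and \citet{BOSL} use ranks to locate a prescribed number of boundaries. Closer to our setting, \citet{Wang} show that a suitably initialized likelihood method finds the true diagonal blocks when the entries are independent Bernoulli variables and the number of fitted blocks has a fixed bound. We know of no necessary condition for the consistency of $\Kh$, and of no result on it for heavy-tailed or dependent errors.

The aim of this paper is to find the exact range of validity of the unpenalized estimator. Let the errors be i.i.d.\ copies of a variable $\varepsilon$ whose law is arbitrary and may vary with $n$. Let $m=o(n)$, and allow at least two blocks more than the true number. We prove that $\Kh$ is consistent \emph{if and only if}
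\[
\inf_{a\in\mathbb R}\ \E\min\left\{\frac{(\varepsilon-a)^2}{nm},\ |\varepsilon-a|,\ n^2\right\}\longrightarrow0 .
\]
Every fixed law with a finite mean meets this condition, even for $m=1$. Thus sub-Gaussianity can be weakened to integrability, while the minimal length and the bound on the number of blocks are both dropped. We also bound the error on the boundaries, and we find the minimal length required by stationary noise.

Section~\ref{sec:frame} describes the model and the estimator. The theorems are stated in Section~\ref{sec:results}, applied to particular noise laws in Section~\ref{sec:ex} and discussed in Section~\ref{sec:disc}. Section~\ref{sec:proofs} contains the complete proofs.

\section{Statistical framework}\label{sec:frame}

\subsection{Modeling}

An \emph{interval} is a nonempty set of consecutive integers, contained in $\{1,\dots,n\}$ unless stated otherwise. We write $[u,v)=\{u,\dots,v-1\}$ and $[u,v]=\{u,\dots,v\}$. An interval $J$ defines the half block $D(J)=\{(i,j)\in J^2:i\le j\}$.

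Let $0=\tau_0^\star<\dots<\tau^\star_{\Ks}=1$, and set
\[
t_k^\star=\lfloor n\tau_k^\star\rfloor+1,\qquad I_k^\star=[t_{k-1}^\star,t_k^\star),\qquad L_k=|I_k^\star|,\qquad D_k^\star=D(I_k^\star).
\]
We observe
\[
Y_{i,j}=\mu_{i,j}+\varepsilon_{i,j},\qquad 1\le i\le j\le n,
\]
where $\mu_{i,j}=\mu_k^\star$ on $D_k^\star$ and $\mu_{i,j}=\mu_0^\star$ on the set $E_0^\star$ of the remaining positions. The signal is that of \citet{BDLML}:
\begin{itemize}
\item[(\textbf{A1})] $\Ks$, the $\tau_k^\star$ and the $\mu_k^\star$ do not depend on $n$, and $\lambda_k:=\mu_k^\star-\mu_0^\star\ne0$ for $1\le k\le\Ks$.
\end{itemize}
The errors will satisfy one of the following two assumptions.
\begin{itemize}
\item[(\textbf{A2})] For each $n$, the $\varepsilon_{i,j}$ are i.i.d.\ with an arbitrary law $F_n$ on $\mathbb R$.
\item[(\textbf{A2}$'$)] The $\varepsilon_{i,j}$ are taken from one square-integrable field indexed by $\mathbb Z^2$ which is stationary, that is, whose law is invariant under translations.
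\end{itemize}

\subsection{Inference}

A segmentation $\bt=(t_0,\dots,t_K)$, with $1=t_0<\dots<t_K=n+1$, is identified with the family of its blocks $[t_{k-1},t_k)$. Fix $c\in(0,1)$, let $\Delta_n\ge1/n$ and put $m=\lceil n\Delta_n\rceil$. We call $\bt$ \emph{admissible} if $K\le\Kmax$ and $m\le|J|<cn$ for all $J\in\bt$. The bound $\Kmax$ may depend on $n$; the values $\Delta_n=1/n$ and $\Kmax=n$ remove the corresponding constraints. We only require that
\begin{itemize}
\item[(\textbf{A3})] $\bts=(t_0^\star,\dots,t^\star_{\Ks})$ is admissible for all large $n$.
\end{itemize}

Let $\overline Y_{B}$ be the average of $Y$ over a set $B$ of positions. The background level is estimated on the corner $\G=\{(i,j):1\le i\le j\le n,\ j-i\ge cn\}$, which meets no admissible block.\footnote{This is the triangle described in the text and in Figure~1 of \citet{BDLML}. Their display (7) defines a square instead. Our proofs also apply to that square when $c>1/2$ and it is contained in $E_0^\star$.} The criterion of \citet{HiCseg} is
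\[
Q_n(\bt)=\sum_{J\in\bt}\ \sum_{(i,j)\in D(J)}\big(Y_{i,j}-\overline Y_{D(J)}\big)^2+\sum_{(i,j)\in E_0}\big(Y_{i,j}-\overline Y_{\G}\big)^2,
\]
where $E_0$ is the complement of $\bigcup_{J\in\bt}D(J)$. Let $\bth$ minimize $Q_n$ over all admissible segmentations, with any measurable rule for ties, and let $\Kh$ be its number of blocks. We say that $\Kh$ is \emph{consistent} if $\P(\Kh\ne\Ks)\to0$. We set $\|\bt-\bts\|_\infty=\max_k|t_k-t_k^\star|$ if $\bt$ has $\Ks$ blocks, and $\|\bt-\bts\|_\infty=+\infty$ otherwise.

The minimizers of $Q_n$ do not change when $Y$ is shifted by a constant or multiplied by a nonzero constant. Hence (A2) also covers contrasts $\lambda_k$ that vanish at a common rate.

\section{Theoretical results}\label{sec:results}

For $1\le h\le n$, define
\[
\psi_{n,h}(x)=\min\left\{\frac{x^2}{nh},\,|x|,\,n^2\right\},\qquad
\Psi_n(h)=\inf_{a\in\mathbb R}\E\,\psi_{n,h}(\varepsilon_{1,1}-a).
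\]
The minimum is given by its first term for $|x|\le nh$, by the second for $nh\le|x|\le n^2$, and by the third beyond.

\begin{theo}\label{th:iff}
Assume (A1), (A2) and (A3).
\begin{enumerate}[(i)]
\item If $\Psi_n(m)\to0$, then $\Kh$ is consistent.
\item Conversely, suppose that $\Delta_n\to0$, that $\Kmax\ge\Ks+2$ and that $\Kh$ is consistent. Then $\E\,\psi_{n,m}(\varepsilon_{1,1}-a_n)\to0$ for any median $a_n$ of $F_n$. In particular $\Psi_n(m)\to0$.
\end{enumerate}
\end{theo}

\begin{remark}
The converse holds for each individual signal. Since $\Psi_n(m)$ involves neither the signal nor $\Kmax$, consistency for one signal with $\Kmax=\Ks+2$ and $\Delta_n\to0$ implies consistency for every admissible signal with $\Kmax=n$. Some restriction is needed in (ii), because the constraints alone could otherwise force $\Kh=\Ks$.
\end{remark}

\begin{remark}
The condition has the following interpretation. Cutting $m$ rows off a true block costs an amount of order $nm$, and the quadratic part of $\psi_{n,m}$ compares this cost with the fluctuations of these rows. Opening a block in the middle of a true one costs an amount of order $n^2$. A single error at distance $d$ from the diagonal pays for this if it exceeds a multiple of $n\max(d,m)$, and the other two parts of $\psi_{n,m}$ count such errors.
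\end{remark}

Part (i) is the case $h=m$ of the next result, which also locates the boundaries.

\begin{theo}\label{th:bound}
Assume (A1) and (A2). There exist $C$ and $n_0$, depending only on $c$, the $\tau_k^\star$ and the $\mu_k^\star$, such that the following holds. If $n\ge n_0$ and $\bts$ is admissible, then for every integer $1\le h\le m$,
\[
\P\left(\Kh\ne\Ks\ \text{ or }\ \|\bth-\bts\|_\infty\ge h\right)\le C\,\Psi_n(h).
\]
In particular, $\P(\bth\ne\bts)\le C\,\Psi_n(1)$.
\end{theo}

For dependent errors, no mixing or ergodicity assumption is needed.

\begin{theo}\label{th:dep}
Assume (A1) and (A3).
\begin{enumerate}[(i)]
\item If $m\to\infty$, then for every noise satisfying (A2$'$), $\Kh$ is consistent and
\[
\lim_{h\to\infty}\limsup_{n\to\infty}\P\big(\|\bth-\bts\|_\infty\ge h\big)=0.
\]
\item Assume (A2$'$), and suppose that $n^{-1}\sum_{j=1}^n\varepsilon_{0,j}$ and $n^{-1}\sum_{i=1}^n\varepsilon_{i,0}$ tend to $0$ in probability. Then $\P(\bth=\bts)\to1$, with no condition on $m$.
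\item If $m$ does not tend to infinity and $\Kmax>\Ks$, there is a centered Gaussian noise satisfying (A2$'$) for which $\Kh$ is not consistent.
\end{enumerate}
\end{theo}

\begin{remark}
Part (ii) applies to any centered stationary field whose covariance tends to zero along both axes, however slowly. The noise in (iii) is a random row effect. The minimal length is thus useless for integrable i.i.d.\ errors with a fixed law, but it protects against such effects.
\end{remark}

\begin{proof}[Outline of the proofs]
For an array $A$, an interval $J$ and a segmentation $\bt$, define the sums and \emph{gains}
\[
S_A(J)=\sum_{(i,j)\in D(J)}A_{i,j},\qquad g_A(J)=\frac{S_A(J)^2}{|D(J)|},\qquad g_A(\bt)=\sum_{J\in\bt}g_A(J).
\]
Put $X=Y-\overline Y_{\G}$, so that $X=\theta+Z$ with $\theta=\mu-\mu_0^\star$ and $Z=\varepsilon-\overline\varepsilon_{\G}$. Since $Q_n(\bt)=\sum_{i\le j}X_{i,j}^2-g_X(\bt)$, the estimator $\bth$ maximizes $g_X$.

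Following \citet{LM} and \citet{BDLML}, we split the criterion into a deterministic part and into terms that are linear and quadratic in the noise. The main change is that each term is measured against the distance from $\bt$ to $\bts$, whatever the number of blocks. For $J=[u,v)$, let
\[
r_k(J)=\max\{|u-t_{k-1}^\star|,|v-t_k^\star|\},\qquad r(J)=\min_{1\le k\le\Ks}r_k(J).
\]
The deterministic part is controlled by one inequality.

\begin{lemma}\label{lem:bias}
Let $A$ be equal to $\ell_k$ on each $D_k^\star$ and to $0$ on $E_0^\star$, and put $w(J)=\frac12\sum_k\ell_k^2(L_k+1)|J\cap I_k^\star|$. Then, for every segmentation $\bt$,
\[
g_A(\bts)-g_A(\bt)\ge\sum_{J\in\bt}\frac{r(J)}{n+1}\,w(J).
\]
\end{lemma}

From this we derive a deterministic condition on $Z$ under which the estimator succeeds (Lemma~\ref{lem:det}). Maximal inequalities then verify the condition at all scales at once, with no logarithmic loss. For the converse, we use that on $\{\Kh=\Ks\}$ some long interval cannot be improved by cutting it, and we show that this restricts the noise at every scale. The details are in Section~\ref{sec:proofs}.
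\renewcommand{\qedsymbol}{}
\end{proof}

\section{Examples}\label{sec:ex}

We assume (A1), (A2) and (A3) in this section.

\subsection{A fixed noise law}

The following statement contains Theorems 1 and 2 of \citet{BDLML}.

\begin{coro}\label{cor:L1}
If $F_n$ does not depend on $n$ and $\E|\varepsilon_{1,1}|<\infty$, then $\P(\bth=\bts)\to1$. This holds in particular for $\Delta_n=1/n$ and $\Kmax=n$.
\end{coro}

\begin{proof}
The variable $\psi_{n,1}(\varepsilon_{1,1})$ tends to $0$ and is dominated by $|\varepsilon_{1,1}|$. Apply Theorem~\ref{th:bound}.
\end{proof}

For nonintegrable laws, it is convenient to use the identity
\begin{equation}\label{eq:tail}
\E\,\psi_{n,m}(\xi)=\frac2{nm}\int_0^{nm}x\,\P(|\xi|>x)\,dx+\int_{nm}^{n^2}\P(|\xi|>x)\,dx .
\end{equation}
For instance, a symmetric law with tail $\P(|\xi|>x)\sim1/(x\log x)$ obeys the weak law of large numbers, and \eqref{eq:tail} is then $(1+o(1))\log\{2\log n/\log(nm)\}+o(1)$. If $\Delta_n\to0$ and $\Kmax\ge\Ks+2$, consistency therefore holds exactly when $m=n^{1-o(1)}$.

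\subsection{The critical noise level}

\begin{coro}\label{cor:level}
Let $\Delta_n\to0$, $\Kmax\ge\Ks+2$ and $\varepsilon_{i,j}=\sigma_ne_{i,j}$, where $\sigma_n>0$ and the $e_{i,j}$ are copies of a fixed variable $e$. Then $\Kh$ is consistent if and only if
\[
\begin{array}{ll}
\sigma_n=o\big(n\sqrt{\Delta_n}\big),&\text{when }0<\Var(e)<\infty,\\[2pt]
\sigma_n=o\big((n^2\Delta_n)^{1-1/\alpha}\big),&\text{when }\P(|e|>x)\asymp x^{-\alpha}\text{ with }1<\alpha<2,\\[2pt]
\sigma_n=o\big(1/\log(1/\Delta_n)\big),&\text{when }\P(|e|>x)\asymp x^{-1},\\[2pt]
\sigma_n=o\big(n^{2-2/\alpha}\big),&\text{when }\P(|e|>x)\asymp x^{-\alpha}\text{ with }0<\alpha<1,
\end{array}
\]
the tail conditions being understood as $x\to\infty$.
\end{coro}

\begin{proof}
We may assume that $e$ has median $0$. By Theorem~\ref{th:iff}, consistency is equivalent to $\E\,\psi_{n,m}(\sigma_ne)\to0$. This expectation is nondecreasing in $\sigma_n$, and $m\asymp n\Delta_n$. In the first case it is at most $\sigma_n^2\E e^2/(nm)$, and it tends to $\gamma\,\E e^2>0$ when $\sigma_n^2=\gamma nm$. In the other cases, for $\sigma_n\le nm$, \eqref{eq:tail} shows that it is of exact order
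\[
\sigma_n^\alpha\Big[(nm)^{1-\alpha}+\int_{nm}^{n^2}x^{-\alpha}dx\Big].
\]
This gives the stated conditions, values $\sigma_n>nm$ being excluded by monotonicity.
\end{proof}

For Gaussian errors and $m=2$, the critical standard deviation is of order $\sqrt n$. This agrees qualitatively with the simulations of \citet{BDLML}, in which overestimation starts at a noise level that grows with $n$. The Cauchy law shows that the first moment in Corollary~\ref{cor:L1} cannot be replaced by a moment of lower order.

\section{Discussion}\label{sec:disc}

We have characterized the i.i.d.\ noise laws, noise levels and minimal lengths $m=o(n)$ for which least squares counts the diagonal blocks correctly without a penalty. The estimator is much less sensitive to the noise than its one-dimensional counterpart. The reason is visible in Lemma~\ref{lem:bias}: every wrong segmentation, even one that moves a single boundary by one unit, costs an amount at least of order $n$.

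Several questions remain. As in the theorems of \citet{BDLML}, the true break fractions are fixed here, and we do not treat a growing number of true blocks. The bound of Theorem~\ref{th:bound} identifies when the probability of a wrong count vanishes, but we do not claim that it gives its exact order. Finally, Theorem~\ref{th:dep} deals with stationary errors only, and the errors of an empirical correlation matrix are in general not stationary.

\section{Proofs}\label{sec:proofs}

Throughout, $n$ is large and $\bts$ is admissible. Unless stated otherwise, $C$ and $\kappa$ are positive constants which depend only on $c$, the $\tau_k^\star$ and the $\mu_k^\star$, and which may change from line to line. Note that $|\G|\ge\kappa n^2$. We write $\E[\xi;B]$ for $\E[\xi\1_B]$.

\subsection{Definition of $V_n$, $W_{n,h}$ and $M_n$}

For an integer $r\ge1$, let
\begin{align*}
\cN(r)&=\Big\{1\le x\le n:\min_{0\le k\le\Ks}|x-t_k^\star|\le r\Big\},\\
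\cC(r)&=\{(i,j):1\le i\le j\le n,\ i\in\cN(r)\text{ or }j\in\cN(r)\}.
\end{align*}
Then $|\cN(r)|\le Cr$ and $|\cC(r)|\le Cnr$. For an array $A$ and $h\geq1$, define
\begin{gather*}
V_n(A)^2=\sup_{r\ge1}\frac1{nr}\max_{\mathcal J}\sum_{J\in\mathcal J}g_A(J),\qquad
W_{n,h}(A)=\max_{k,J}\frac{|S_A(J)-S_A(I_k^\star)|}{n\max\{r_k(J),h\}},\\
M_n(A)=\sup_{r\ge1}\frac1{nr}\sum_{(i,j)\in\cC(r)}|A_{i,j}|,
\end{gather*}
where $\mathcal J$ ranges over the families of disjoint intervals of length at least $m$ contained in $\cN(r)$. The quantities $g_A(J)^{1/2}$, $g_A(\bt)^{1/2}$, $V_n(A)$ and $W_{n,h}(A)$ are seminorms in $A$.

Observe that $D([u,v))=\{(i,j):i\le j,\ i\ge u,\ j<v\}$. Hence the symmetric difference of $D(J)$ and $D_k^\star$ lies in $\cC(r)$ whenever $r_k(J)\le r$. Also $D(J)\subset\cC(r)$ if $J\subset\cN(r)$, and $\G\subset\cC(n)$. Writing $A^2$ for the entrywise square, we obtain from these inclusions and the Cauchy--Schwarz inequality that
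\begin{equation}\label{eq:crude}
\begin{gathered}
W_{n,h}(A)\le M_n(A),\\
V_n(A)+W_{n,h}(A)+|\overline A_{\G}|\le CM_n(A^2)^{1/2}\le C\max_{i,j}|A_{i,j}|.
\end{gathered}
\end{equation}

\subsection{The deterministic part}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Fix $J$ and let $n_k=|J\cap I_k^\star|$. Then $S_A(J)=\frac12\sum_k\ell_kn_k(n_k+1)$, and the Cauchy--Schwarz inequality gives
\[
g_A(J)\le w(J)\sum_k\frac{n_k}{|J|}\cdot\frac{n_k+1}{|J|+1}\cdot\frac{n_k+1}{L_k+1}.
\]
If $n_k\ge1$, the intervals $J$ and $I_k^\star$ intersect, so that $r(J)\le r_k(J)\le\max\{|J|-n_k,L_k-n_k\}$. One of the last two fractions is then at most $1-r(J)/(n+1)$, and the other is at most $1$. As $\sum_kn_k=|J|$,
\[
g_A(J)\le\Big(1-\frac{r(J)}{n+1}\Big)w(J).
\]
We sum over $J\in\bt$ and use $\sum_{J\in\bt}w(J)=\frac12\sum_k\ell_k^2L_k(L_k+1)=g_A(\bts)$.
\end{proof}

Let $\delta_0=\frac14\min_k(\tau_k^\star-\tau_{k-1}^\star)$, so that $L_k\ge3\delta_0n$. A block $J\in\bt$ is \emph{matched to $k$} if $r_k(J)\le\delta_0n$. In that case $k$ is unique, $r(J)=r_k(J)$, $|J|\ge\delta_0n$, and $J$ contains the middle of $I_k^\star$. Thus at most one block is matched to each $k$. Put
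\[
R(\bt)=\sum_{J\text{ matched}}r(J)+\sum_{J\text{ unmatched}}|J|\ \le\ 2n.
\]

\begin{lemma}\label{lem:geo}
Let $\bt$ be admissible, with $K$ blocks, and let $R=R(\bt)$.
\begin{enumerate}[(i)]
\item For $A$ as in Lemma~\ref{lem:bias}, $g_A(\bts)-g_A(\bt)\ge\kappa nR\min_k\ell_k^2$.
\item Every unmatched block is contained in $\cN(R)$.
\item If $R<m$, or if $K=\Ks$ and $R<\min_kL_k$, then $\|\bt-\bts\|_\infty\le R$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $w(J)\ge\delta_0n|J|\min_k\ell_k^2$. Matched blocks satisfy $|J|\ge\delta_0n$ and unmatched ones satisfy $r(J)>\delta_0n$, so $\sum_{J}r(J)|J|\ge\delta_0nR$. Lemma~\ref{lem:bias} now gives (i).

A block $J$ matched to $k'\ne k$ has at most $r(J)$ points in $I_k^\star$. Therefore
\begin{equation}\label{eq:nomatch}
L_k\le R\quad\text{if no block is matched to }k.
\end{equation}
Let $x\in I_k^\star$ belong to an unmatched block. If some $J$ is matched to $k$, then $x\notin J$, so $x$ is within $r(J)\le R$ of $t_{k-1}^\star$ or of $t_k^\star$. Otherwise $x\in\cN(R)$ by \eqref{eq:nomatch}. This proves (ii).

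In both cases of (iii) we have $R<\min_kL_k$, so every $k$ has a matched block. No other block exists: in the first case it would contribute at least $m$ to $R$, and in the second $K=\Ks$. The $k$th block is then matched to $k$, and (iii) follows.
\end{proof}

\begin{lemma}\label{lem:det}
There is $\eta>0$, depending only on $c$, the $\tau_k^\star$ and the $\mu_k^\star$, with the following property. If $1\le h\le m$ and $V_n(Z)+W_{n,h}(Z)\le\eta$, then $\Kh=\Ks$ and $\|\bth-\bts\|_\infty<h$.
\end{lemma}

\begin{proof}
Let $\widetilde\theta$ be equal to $\ell_k=\overline X_{D_k^\star}$ on $D_k^\star$ and to $0$ on $E_0^\star$, and let $\widetilde Z=X-\widetilde\theta$. Then $S_{\widetilde Z}(I_k^\star)=0$ and $g_{\widetilde\theta}(\bts)=g_X(\bts)$. Taking $r=n$ in the definition of $V_n$ gives $(\ell_k-\lambda_k)^2=g_Z(I_k^\star)/|D_k^\star|\le C\eta^2$. For $\eta\le1$ small enough we thus have $\kappa\le|\ell_k|\le C$. Moreover $V_n(\widetilde Z)+W_{n,h}(\widetilde Z)\le C\eta$ by \eqref{eq:crude}.

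Let $\bt$ be admissible with $R=R(\bt)\ge h$. For each of its blocks,
\begin{equation}\label{eq:cross}
g_X(J)-g_{\widetilde\theta}(J)\le2\big(g_{\widetilde\theta}(J)\,g_{\widetilde Z}(J)\big)^{1/2}+g_{\widetilde Z}(J),
\end{equation}
and $g_{\widetilde\theta}(J)\le Cn|J|$. Over the unmatched blocks, the sum of $g_{\widetilde\theta}$ is at most $CnR$, and that of $g_{\widetilde Z}$ is at most $C\eta^2nR$ by Lemma~\ref{lem:geo}(ii). By the Cauchy--Schwarz inequality, these blocks contribute at most $C\eta nR$ in total to \eqref{eq:cross}.

If $J$ is matched to $k$, then $|S_{\widetilde Z}(J)|=|S_{\widetilde Z}(J)-S_{\widetilde Z}(I_k^\star)|\le C\eta nR$ and $|D(J)|\ge\kappa n^2$. Hence $g_{\widetilde Z}(J)\le C\eta^2R^2$, and $J$ also contributes at most $C\eta nR$. There are at most $\Ks$ such blocks. By Lemma~\ref{lem:geo}(i),
\[
g_X(\bt)\le g_{\widetilde\theta}(\bt)+C\eta nR\le g_X(\bts)-(\kappa-C\eta)nR<g_X(\bts)
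\]
for small $\eta$. Consequently $R(\bth)<h\le m$, and Lemma~\ref{lem:geo}(iii) applies.
\end{proof}

\subsection{Maximal inequalities}

\begin{lemma}\label{lem:max}
\begin{enumerate}[(i)]
\item If $A$ has independent centered entries and $B\subset\mathbb Z^2$ is finite, then
\[
\E\max_{J\subset\mathbb Z}\Big(\sum_{(i,j)\in D(J)\cap B}A_{i,j}\Big)^2\le16\sum_{(i,j)\in B}\E A_{i,j}^2 .
\]
\item If $(f_x)_{x\in\mathbb Z}$ is stationary and nonnegative, then for all $z>0$,
\[
\P\Big(\sup_{r\ge1}\frac1r\sum_{x\in\cN(r)}f_x>z\Big)\le \frac{C\,\E f_0}{z}.
\]
\item If $A$ is a stationary field on $\mathbb Z^2$, then $\P(M_n(A)>z)\le C\,\E|A_{0,0}|/z$ for all $z>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sums in (i) are the sums over quadrants $\{i\ge u,\ j<v\}$ of the independent variables $A_{i,j}\1_{\{(i,j)\in B,\ i\le j\}}$. So (i) is the two-parameter form of Doob's $L^2$ inequality \citep{Wichura,Cairoli}, with a factor $4$ for each coordinate.

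The maximal ergodic inequality \citep[Chapter~1]{Krengel} states that
\[
\P\Big(\sup_{r\ge1}\frac1r\sum_{x=0}^{r-1}f_x>z\Big)\le\frac{\E f_0}{z}.
\]
Applying it on each side of each $t_k^\star$ gives (ii). For (iii), apply (ii) to $f_x=n^{-1}\sum_{j=1}^n|A_{x,j}|$ and to $f_x=n^{-1}\sum_{i=1}^n|A_{i,x}|$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:bound} and of Theorem~\ref{th:iff}(i)}

Fix $a\in\mathbb R$ and extend $\xi_{i,j}=\varepsilon_{i,j}-a$ to an i.i.d.\ field on $\mathbb Z^2$. Inside expectations and probabilities, an i.i.d.\ array written without indices stands for one of its entries. Let $\Psi=\E\,\psi_{n,h}(\xi)$. By Lemma~\ref{lem:det}, it suffices to show that
\begin{equation}\label{eq:goal}
\P\big(V_n(Z)+W_{n,h}(Z)>\eta\big)\le C\Psi .
\end{equation}
We may assume that $\Psi$ is below a small constant, since \eqref{eq:goal} is trivial otherwise.

\smallskip\noindent\emph{Truncation.}
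We truncate as in the classical weak law of large numbers, but at a level that grows with the distance to the diagonal. Let $d_{i,j}=\min\{n,\max(h,|j-i|+1)\}$, and let $\Omega$ be the event that $|\xi_{i,j}|\le nd_{i,j}$ for all $1\le i\le j\le n$. Then
\[
\P(\Omega^C)\le n\sum_{d=1}^n\P\big(|\xi|>n\max(h,d)\big)\le\E\big[\min(|\xi|,n^2);|\xi|>nh\big]\le\Psi .
\]
Define
\begin{equation}\label{eq:split}
b=\E[\xi;|\xi|\le nh],\qquad U_{i,j}=\xi_{i,j}\1_{\{|\xi_{i,j}|\le nh\}}-b,\qquad\Lambda_{i,j}=\xi_{i,j}\1_{\{nh<|\xi_{i,j}|\le n^2\}}.
\end{equation}
Then $\E U=0$, $\E U^2\le nh\Psi$ and $\E|\Lambda|\le\Psi$. Define also
\[
U'_{i,j}=\xi_{i,j}\1_{\{|\xi_{i,j}|\le nd_{i,j}\}}-\E[\xi;|\xi|\le nd_{i,j}],\qquad\beta_{i,j}=\E[\xi;nh<|\xi|\le nd_{i,j}],
\]
so that $|\beta_{i,j}|\le\Psi$. On $\Omega$ we have $\xi-b=U+\Lambda=U'+\beta$ at all observed positions. Since $Z$ is obtained from $\xi-b$ by subtracting its average over $\G$, \eqref{eq:crude} gives, on $\Omega$,
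\begin{equation}\label{eq:terms}
V_n(Z)+W_{n,h}(Z)\le V_n(U')+W_{n,h}(U)+M_n(\Lambda)+C\big(|\overline U_{\G}|+|\overline\Lambda_{\G}|+\Psi\big).
\end{equation}
It remains to show that each random term on the right exceeds a small fixed constant with probability at most $C\Psi$. For $M_n(\Lambda)$ this is Lemma~\ref{lem:max}(iii). For the two averages it follows from $\E\overline U_{\G}^2\le C\Psi$ and $\E|\overline\Lambda_{\G}|\le\Psi$.

\smallskip\noindent\emph{The linear term.}
Let $r=2^lh$ with $l\ge0$. If $r/2<\max\{r_k(J),h\}\le r$, the difference $S_U(J)-S_U(I_k^\star)$ involves only positions in $\cC(r)$. Lemma~\ref{lem:max}(i) with $B=\cC(r)$ yields
\[
\E\,W_{n,h}(U)^2\le C\sum_{r=2^lh}\frac{nr\cdot nh\Psi}{n^2r^2}\le C\Psi ,
\]
and Markov's inequality applies.

\smallskip\noindent\emph{The quadratic term.}
For $x\in\mathbb Z$, let $f_x$ be the maximum of $g_{U'}(J)/|J|$ over the intervals $J\subset\mathbb Z$ with $x\in J$ and $h\le|J|\le n$. The law of $U'$ is invariant under $(i,j)\mapsto(i+1,j+1)$, so $(f_x)$ is stationary. As $g_{U'}(J)\le\sum_{x\in J}f_x$ whenever $m\le|J|\le n$,
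\[
V_n(U')^2\le\frac1n\sup_{r\ge1}\frac1r\sum_{x\in\cN(r)}f_x .
\]
Let $d=2^lh\le n$. If $0\in J$ and $d\le|J|<2d$, then $g_{U'}(J)/|J|\le2S_{U'}(J)^2/d^3$. The union of these sets $D(J)$ has at most $Cd^2$ positions, at which $d_{i,j}\le\min(2d,n)$. By Lemma~\ref{lem:max}(i) and summation of a geometric series,
\begin{align*}
\E f_0&\le C\sum_{d=2^lh\le n}\frac1d\,\E\big[\xi^2;|\xi|\le\min(2nd,n^2)\big]\\
&\le C\,\E\Big[\min\Big(\frac{\xi^2}h,\,n|\xi|\Big);|\xi|\le n^2\Big]\le Cn\Psi .
\end{align*}
Lemma~\ref{lem:max}(ii) gives $\P(V_n(U')>z)\le C\Psi/z^2$. This proves \eqref{eq:goal}, and we conclude by taking the infimum over $a$.\qed

\subsection{Proof of Theorem~\ref{th:iff}(ii)}

Replacing $Y$ by $-Y$ if necessary, we assume that $\lambda_1>0$. The next lemma uses neither (A2) nor (A2$'$), and it also holds along subsequences.

\begin{lemma}\label{lem:first}
Suppose that $\Kmax>\Ks$, that $\Kh$ is consistent, and that $\max_{|J|\ge m}g_Z(J)=o_P(n^2)$. Then $\widehat t_1=t_1^\star+o_P(n)$. Moreover, for any integers $h=h_n$ with $m\le h=o(n)$,
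\[
\P(\Sigma_h\le0)\to0,\qquad\text{where }\ \Sigma_h=\sum_{i=1}^h\ \sum_{i\le j<\widehat t_1}X_{i,j}.
\]
\end{lemma}

\begin{proof}
We work on $\{\Kh=\Ks\}$, where $g_Z(\bth)$ and $g_Z(\bts)$ are $o_P(n^2)$. From $g_X(\bth)\ge g_X(\bts)$ and the triangle inequality we get $g_\theta(\bth)^{1/2}\ge g_\theta(\bts)^{1/2}-o_P(n)$. Lemma~\ref{lem:geo}(i) gives $R(\bth)=o_P(n)$, and Lemma~\ref{lem:geo}(iii) gives the first claim.

Let $I=[1,\widehat t_1)$ and $I'=[h+1,\widehat t_1)$. Then $S_X(I)=\lambda_1(n\tau_1^\star)^2/2+o_P(n^2)$. With probability tending to one, $S_X(I)>0$ and adding the boundary $h+1$ to $\bth$ gives an admissible segmentation. If in addition $\Sigma_h\le0$, then $S_X(I')\ge S_X(I)$, so $g_X(I')>g_X(I)$. This contradicts the optimality of $\bth$.
\end{proof}

Let $\xi=\varepsilon-a_n$. For every $z>0$, the variable $\xi\1_{\{|\xi|\le z\}}$ has median $0$. A mean and a median differ by at most one standard deviation, so
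\begin{equation}\label{eq:median}
\Var\big(\xi\1_{\{|\xi|\le z\}}\big)\ge\tfrac12\,\E[\xi^2;|\xi|\le z].
\end{equation}

Call an interval $I$ \emph{long} if $|I|\ge n/\Ks$. Call it \emph{stable} if no partition of $I$ into two or three intervals of length at least $m$ has a total gain $g_X$ larger than $g_X(I)$. Let $\cE_n$ be the event that a long stable interval exists. Since $\Kmax\ge\Ks+2$, the longest block of $\bth$ is long and stable when $\Kh=\Ks$. Hence
\begin{equation}\label{eq:stable}
\P(\cE_n)\to1 .
\end{equation}

For a fixed integer $N\ge4\Ks$ and $1\le l\le N$, let the \emph{window} $H_l$ be the set of integers $x$ with $l-\frac23<xN/n\le l-\frac13$. As $m=o(n)$, the following holds for large $n$.
\begin{itemize}
\item[(W)] Every long interval $I=[u,v)$ contains a window whose points lie between $u+m$ and $u+2n/N$. If $J$ is an interval in this window with $|J|\ge m$, cutting $I$ at both ends of $J$ leaves three intervals of length at least $m$.
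\end{itemize}
Indeed, it suffices to take the smallest $l$ with $(l-1)n/N\ge u$.

The proof has four steps, going from the largest scale to the smallest.

\subsubsection*{Step 1: the scale of the whole matrix}
We show that
\begin{equation}\label{eq:step1}
\E\min\{\xi^2/n^2,\,n^2\}\to0 .
\end{equation}
Otherwise this expectation is at least some $\gamma>0$ along a subsequence. The function $\nu\mapsto\E\min\{\xi^2/(\nu n)^2,n^2\}$ is continuous and vanishes at infinity. Dividing $Y$ by a suitable $\nu_n\ge1$ leaves $\cE_n$ unchanged and keeps $\theta$ bounded, which is the only property of $\theta$ used in this step. We may therefore assume that
\[
\E\min\{\xi^2/n^2,\,n^2\}=\gamma .
\]
Take $N=4\Ks$. For $0<\delta\le1$, let $p_n(\delta)=n^2\P(|\xi|>\delta n^2)$, which is at most $\gamma/\delta^2$.

\smallskip\noindent\emph{Case 1: $p_n(\delta)\to0$ for every $\delta$.}
Let $b=\E[\xi;|\xi|\le n^2]$ and $U=\xi\1_{\{|\xi|\le n^2\}}-b$. Then $|b|\le\sqrt\gamma\,n$, and $\gamma n^2/3\le\Var U\le\gamma n^2$ for large $n$ by \eqref{eq:median}. With probability tending to one no entry is truncated, and then $X=U+\theta-\overline U_{\G}$, where $\overline U_{\G}=O_P(1)$. By Lemma~\ref{lem:max}(i),
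\[
\max_{I\text{ long}}g_X(I)=O_P(n^2).
\]

Fix an integer $q$ and choose $q$ disjoint intervals of length $\lfloor n/(4Nq)\rfloor$ in each window. For such an interval $J$, the standard deviation of $S_U(J)$ is of order $n^2$. Lindeberg's condition holds because
\[
\E[U^2;|U|>2\delta n^2]\le4n^2p_n(\delta)=o(\Var U).
\]
The $Nq$ variables $g_U(J)/\Var U$ therefore converge in law to independent $\chi_1^2$ variables. Furthermore $g_X(J)^{1/2}\ge g_U(J)^{1/2}-n(C+|\overline U_{\G}|)$, and this correction does not depend on $q$. As $q$ is arbitrary,
\[
n^{-2}\min_{l}\ \max_{J\subset H_l,\ |J|\ge m}g_X(J)\longrightarrow\infty\quad\text{in probability}.
\]
By (W), $\P(\cE_n)\to0$ along the subsequence, which contradicts \eqref{eq:stable}.

\smallskip\noindent\emph{Case 2: for some $\delta$, $p_n(\delta)\to p\in(0,\infty)$ along a further subsequence.}
Let $\rho>0$ be small. In this case the constants may depend on $\gamma$ and $\delta$, but not on $\rho$. Let $J_l$ be an interval of length $\lfloor\rho n\rfloor$ in the middle of $H_l$, and let $J_l^+$ be the concentric interval three times as long. For small $\rho$, $J_l^+\subset H_l$ and $D(J_l)\cap\G=\emptyset$.

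Let $\mathcal L$ be the set of observed positions where $|\xi_{i,j}|>\delta n^2$. Let $\Omega'$ be the event that $\mathcal L$ consists of exactly $N$ positions, one in each $D(J_l)$. Then
\[
\P(\Omega')\to(p\rho^2/2)^Ne^{-p/2}>0 .
\]
Condition on a value of $\mathcal L$ compatible with $\Omega'$, and on the entries indexed by $\mathcal L$. The other entries are i.i.d., with second moment at most $2\gamma n^2$ and mean $b=O(n)$. With $U=(\xi-b)\1_{\mathcal L^C}$ we have
\[
X=(\xi-b)\1_{\mathcal L}+U+\theta-\overline U_{\G}.
\]
By Lemma~\ref{lem:max}(i) and Markov's inequality, with conditional probability at least $1/2$,
\begin{equation}\label{eq:small}
|\overline U_{\G}|\le C,\qquad\max_J|S_U(J)|\le Cn^2,\qquad\max_l\max_{J\subset J_l^+}|S_U(J)|\le C\rho n^2 .
\end{equation}

Suppose that \eqref{eq:small} holds and let $I$ be long. By (W), $D(I)$ meets $\mathcal L$. Choose $(i,j)\in D(I)\cap\mathcal L$ maximizing $y=|\xi_{i,j}-b|$, say with $(i,j)\in D(J_l)$. Since $y\ge\delta n^2/2$, we have $|S_X(I)|\le Ny+Cn^2\le Cy$, and so
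\[
g_X(I)\le Cy^2/n^2 .
\]
Let $J$ be obtained from $[i-m,j+m]\cap I$ by adding each of the two remaining pieces of $I$ that is shorter than $m$. Then $|J|\ge m$, and the nonempty components of $I\setminus J$ have length at least $m$. For large $n$ we have $J\subset[i-2m,j+2m]\subset J_l^+$, so $D(J)\cap\mathcal L=\{(i,j)\}$. For small $\rho$ it follows that $|S_X(J)|\ge y-C\rho n^2\ge y/2$ and
\[
g_X(J)\ge\frac{y^2}{36\rho^2n^2}>g_X(I).
\]
Thus no long interval is stable. We obtain $\P(\cE_n^C)\ge\P(\Omega')/2$, which again contradicts \eqref{eq:stable}. This proves \eqref{eq:step1}.

\subsubsection*{Step 2: no interval has a large noise gain}
We return to the original scaling. Let $b'=\E[\xi;|\xi|\le n^2]$ and $\zeta=\xi-b'$. By \eqref{eq:step1}, $\E[\xi^2;|\xi|\le n^2]=o(n^2)$, hence $b'=o(n)$, and with probability tending to one no $|\xi_{i,j}|$ exceeds $n^2$. Lemma~\ref{lem:max}(i) and Chebyshev's inequality give
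\begin{equation}\label{eq:lln}
\max_J|S_\zeta(J)|=o_P(n^2),\qquad\overline\zeta_{\G}=o_P(1).
\end{equation}
We claim that
\begin{equation}\label{eq:step2}
\Gamma_n:=\max_{|J|\ge m}g_\zeta(J)=o_P(n^2).
\end{equation}
Otherwise there are $\delta,p>0$ such that $\P(\Gamma_n>4\delta^2n^2)\ge2p$ along a subsequence. Call $J$ \emph{heavy} if $|J|\ge m$ and $g_\zeta(J)>4\delta^2n^2$. Let $N$ be large and fixed; the constants below do not depend on it.

By \eqref{eq:lln}, for large $n$ a heavy interval shorter than $n/(12N)$ exists with probability at least $p$. Every interval that short lies in one of at most $CN$ deterministic intervals of length $\lfloor n/(4N)\rfloor$. By translation invariance, each window contains a heavy interval with probability at least $p/(CN)$. These $N$ events are independent. Using \eqref{eq:lln} again, with probability bounded away from zero every window contains a heavy interval, $\max_J|S_\zeta(J)|\le n^2/N$, and $|\overline\zeta_{\G}|\le1$.

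On this event the entries of $X-\zeta=\theta-\overline\zeta_{\G}$ are bounded by $C$. Let $I=[u,v)$ be long, let $J=[u',v')$ be a heavy interval in the window given by (W), and let $I'=[v',v)$. For large $N$,
\[
g_X(J)^{1/2}\ge2\delta n-Cn/N\ge\delta n .
\]
Since $|D(I)\setminus D(I')|\le Cn^2/N$, we have $|S_X(I)-S_X(I')|\le Cn^2/N$. Also $|S_X(I)|\le Cn^2$ and $|D(I)|\ge\kappa n^2$. Hence
\[
g_X(I')\ge\frac{S_X(I')^2}{|D(I)|}\ge g_X(I)-\frac{Cn^2}N .
\]
If $N>C/\delta^2$, then $g_X(J)+g_X(I')>g_X(I)$, and $I$ is not stable. This contradicts \eqref{eq:stable} and proves \eqref{eq:step2}.

\subsubsection*{Step 3: the tail}
If $d=j-i+1\ge m+2$, inclusion and exclusion give
\[
\zeta_{i,j}=S_\zeta([i,j])-S_\zeta([i+1,j])-S_\zeta([i,j-1])+S_\zeta([i+1,j-1]).
\]
Therefore $|\xi_{i,j}|\le4d\,\Gamma_n^{1/2}+|b'|$. Fix $0<\delta\le1$. By \eqref{eq:step2}, with probability tending to one none of the events $\{|\xi_{i,j}|>\delta nd\}$ with $d\ge m+2$ occurs. They are independent, so the sum of their probabilities tends to $0$. Each $d\le n/2$ corresponds to at least $n/2$ positions. Writing $\overline F(x)=\P(|\xi|>x)$ and using $m+2\le3m$, we get
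\[
\int_{3\delta nm}^{\delta n^2/2}\overline F(x)\,dx\le\delta n\sum_{d=m+2}^{\lfloor n/2\rfloor}\overline F(\delta nd)\longrightarrow0 .
\]
The integral from $\delta n^2/2$ to $n^2$ is at most $n^2\overline F(\delta n^2/2)$, which tends to $0$ by \eqref{eq:step1}. As $\delta$ is arbitrary, we conclude that for every $0<\delta\le1$,
\begin{equation}\label{eq:step3}
\E\big[\min(|\xi|,n^2);|\xi|>\delta nm\big]=\delta nm\,\overline F(\delta nm)+\int_{\delta nm}^{n^2}\overline F\le2\int_{\delta nm/2}^{n^2}\overline F\longrightarrow0 .
\end{equation}

\subsubsection*{Step 4: the truncated variance}
Let $s_n^2=\E[\xi^2;|\xi|\le nm]$. By \eqref{eq:step3} with $\delta=1$,
\[
\E\,\psi_{n,m}(\xi)=\frac{s_n^2}{nm}+o(1).
\]
Suppose that $s_n^2\ge\gamma nm$ along a subsequence, for some $\gamma>0$, and let $h=\lceil s_n^2/(\gamma n)\rceil$. Then $h\ge m$ and $\gamma nh/2\le s_n^2\le\gamma nh$. Moreover $h=o(n)$ by \eqref{eq:step1}. Since $Z=\zeta-\overline\zeta_{\G}$, \eqref{eq:lln} and \eqref{eq:step2} show that Lemma~\ref{lem:first} applies.

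Define $b$, $U$ and $\Lambda$ as in \eqref{eq:split}, with the level $nm$ in place of $nh$. With probability tending to one, $X=\theta+U+\Lambda-\overline U_{\G}-\overline\Lambda_{\G}$. We have $\E|\Lambda|\to0$ by \eqref{eq:step3}, and $\E\overline U_{\G}^2\le Cs_n^2/n^2\to0$. The last three terms thus contribute $o_P(nh)$ to $\Sigma_h$.

Let $\Sigma^\circ(t)=\sum_{i\le h}\sum_{i\le j<t}U_{i,j}$. For small fixed $\rho$, Doob's inequality gives
\[
\E\max_{|t-t_1^\star|\le\rho n}\big(\Sigma^\circ(t)-\Sigma^\circ(t_1^\star)\big)^2\le C\rho\,nh\,s_n^2\le C\rho\gamma(nh)^2 .
\]
As $\widehat t_1=t_1^\star+o_P(n)$, it follows that
\begin{equation}\label{eq:strip}
\Sigma_h=\lambda_1\tau_1^\star nh+\Sigma^\circ(t_1^\star)+o_P(nh).
\end{equation}
By \eqref{eq:median}, $s_n^2/2\le\Var U\le s_n^2$, so the standard deviation of $\Sigma^\circ(t_1^\star)$ is of exact order $nh$. Since $|b|\le s_n=o(nh)$, for large $n$ the inequality $|U|>2\delta nh$ forces $\delta nm<|\xi|\le nm$ and $|U|\le2|\xi|$. By \eqref{eq:step3},
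\[
\E[U^2;|U|>2\delta nh]\le4nm\,\E\big[|\xi|;\delta nm<|\xi|\le nm\big]=o(\Var U).
\]
This is Lindeberg's condition, so $\Sigma^\circ(t_1^\star)$ is asymptotically normal and $\liminf\P(\Sigma^\circ(t_1^\star)<-2\lambda_1nh)>0$. By \eqref{eq:strip}, $\liminf\P(\Sigma_h\le0)>0$, which contradicts Lemma~\ref{lem:first}. Hence $s_n^2=o(nm)$, and the proof is complete.\qed

\subsection{Proof of Theorem~\ref{th:dep}}

We use a standard scheme from ergodic theory, which combines a maximal inequality with approximation by coboundaries, see \citet{Krengel}. Realize the field on its canonical space. The two shifts induce commuting unitary operators $T_1,T_2$ on $L^2$. For $e\in L^2$, let $A^e_{i,j}=T_1^iT_2^je$ and
\[
\mathcal S_h(e)=V_n(A^e)+W_{n,h}(A^e)+|\overline{A^e}_{\G}| .
\]
By \eqref{eq:crude} and Lemma~\ref{lem:max}(iii), $\P(\mathcal S_h(e)>z)\le C\,\E e^2/z^2$. For a given sequence $h=h_n\ge1$, the set $\mathcal H$ of those $e$ for which $\mathcal S_h(e)\to0$ in probability is therefore a closed subspace of $L^2$. If $Z=A^e-\overline{A^e}_{\G}$ with $e\in\mathcal H$, then by \eqref{eq:crude},
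\begin{equation}\label{eq:erg}
V_n(Z)+W_{n,h}(Z)\to0\quad\text{in probability}.
\end{equation}

\smallskip\noindent(i) Let $h_n\to\infty$, and let $e=f-T_sf$ with $f$ bounded and $s\in\{1,2\}$. The sums of $A^e$ telescope along columns or along rows. Hence $|S_{A^e}(J)|\le2\|f\|_\infty|J|$, $g_{A^e}(J)\le8\|f\|_\infty^2$ and $|\overline{A^e}_{\G}|\le C\|f\|_\infty/n$. It follows that
\[
\mathcal S_h(e)\le C\|f\|_\infty\big(n^{-1/2}+h^{-1}\big),
\]
and $e\in\mathcal H$. The closed span of these functions is the orthogonal complement of the space of functions fixed by both $T_1$ and $T_2$. Thus $\varepsilon_{0,0}=e+e_0$, with $e\in\mathcal H$ and $e_0$ fixed by both operators. All entries of $A^{e_0}$ are equal, so this array cancels in $Z$, and \eqref{eq:erg} holds.

By Lemma~\ref{lem:det}, $\P(\|\bth-\bts\|_\infty\ge h_n)\to0$ for every sequence $h_n\to\infty$ with $h_n\le m$. Since $m\to\infty$, replacing $h_n$ by $\min(h_n,m)$ removes the last restriction. This is equivalent to (i).

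\smallskip\noindent(ii) Take $h=1$, and let $e=(\mathrm{Id}-T_1)(\mathrm{Id}-T_2)f$ with $f$ bounded. The sum of $A^e$ over any segment of a row or of a column is now at most $4\|f\|_\infty$ in absolute value. One passes from $D(J)$ to $D_k^\star$ by adding or removing at most $2r_k(J)$ such segments. Hence $W_{n,1}(A^e)\le8\|f\|_\infty/n$. The two other terms of $\mathcal S_1(e)$ are bounded as in (i), so $e\in\mathcal H$. By density, $\mathcal H$ contains the range of $(\mathrm{Id}-T_1)(\mathrm{Id}-T_2)$.

Let $\Pi_{s,q}=q^{-1}\sum_{l=1}^qT_s^l$. By the mean ergodic theorem, $\Pi_{s,q}\varepsilon_{0,0}$ converges in $L^2$ as $q\to\infty$, and the limit is $0$ by assumption. Therefore $(\mathrm{Id}-\Pi_{1,q})(\mathrm{Id}-\Pi_{2,q})\varepsilon_{0,0}\to\varepsilon_{0,0}$ in $L^2$. These functions lie in the above range, because $\mathrm{Id}-\Pi_{s,q}$ is the product of $\mathrm{Id}-T_s$ and a polynomial in $T_s$. Thus $\varepsilon_{0,0}\in\mathcal H$, and we conclude by \eqref{eq:erg} and Lemma~\ref{lem:det}.

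\smallskip\noindent(iii) Let $\varepsilon_{i,j}=\alpha_i$, where the $\alpha_i$ are i.i.d.\ standard Gaussian variables. We may assume that $\lambda_1>0$, and we pass to a subsequence along which $m$ is constant. The proof of \eqref{eq:erg} in (i) puts no condition on $m$, so $\max_{|J|\ge m}g_Z(J)\le n^2V_n(Z)^2=o_P(n^2)$. If $\Kh$ were consistent, Lemma~\ref{lem:first} would apply with $h=m$. Since $\Var(\overline\varepsilon_{\G})\le C/n$, its first claim would give
\[
\Sigma_m=n\tau_1^\star\sum_{i=1}^m(\lambda_1+\alpha_i)+o_P(n).
\]
The sum on the right is negative with a fixed positive probability, which contradicts the second claim of the lemma.\qed

\end{document}
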